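\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\gb}{\beta}
\newcommand{\gs}{\sigma}
\newcommand{\gc}{\gamma}
\newcommand{\gd}{\delta}
\newcommand{\bd}{\bar\delta}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ssum}{\mathop{{\sum}^{*}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
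\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\N}{N}

\begin{document}

\title[Weak External Field at the Critical Temperature]{The Sherrington--Kirkpatrick Model under Weak External Field up to and at the Critical Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the log-partition function of the Ising Sherrington--Kirkpatrick model when the inverse temperature $\gb_N\le1$ is bounded away from zero and the external field $h_N$ tends to zero at an arbitrary rate. For i.i.d.\ disorder with mean zero, variance one and finite fourth moment, not necessarily symmetric, we prove one central limit theorem with explicit centering and scaling. It contains the three regimes found by Dey and Wu for fixed $\gb<1$, and it removes the restrictions to Gaussian disorder and small $\gb$ from their super-critical regime. At $\gb=1$ the normalizing variance is $\frac16\log N+Nh^3/(2\sqrt2)$, so the threshold for the field moves from $N^{-1/4}$ to $(\log N/N)^{1/3}$.

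For Gaussian disorder we obtain a rate in total variation. For symmetric disorder of variance one, fixed $\gb\le1$ and a super-critical field $h=\rho N^{-\alpha}$, we find the exact tail condition under which the central limit theorem holds with the replica symmetric centering. The main tool is a second order cavity equation whose leading nonlinear term is a sum of squares.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction and Main Results}\label{sec:intro}

The Sherrington--Kirkpatrick (SK) model~\cite{SK} is the basic mean-field model of a spin glass. Its limiting free energy is given by Parisi's formula~\cite{Tal06} and depends continuously on the external field. The fluctuations are far more sensitive. At inverse temperature $\gb<1$, the log-partition function fluctuates on scale $1$ without a field~\cite{ALR}, and on scale $\sqrt N$ in a fixed field~\cite{GT,CDP}.

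Dey and Wu~\cite[Theorem~1.3]{DW} described the passage between these two behaviors by taking $h=\rho N^{-\alpha}$. For $\alpha\ge1/4$ they proved a central limit theorem (CLT) for every fixed $\gb<1$ and symmetric disorder with six moments. For $\alpha<1/4$, the \emph{super-critical} regime, their CLT needs Gaussian disorder and $\gb$ below a constant $\gb_0$. They conjectured that it holds for all $\gb<1$ and all symmetric disorders of variance one~\cite[Remark~1.5]{DW}. They also asked what a weak field does near the critical point $\gb=1$~\cite[Section~8.2]{DW}.

This paper treats both problems. We prove a CLT for arbitrary sequences $h_N\to0$ and $\gb_N\le1$ with $\gb_N$ bounded away from zero. It includes the critical temperature and every rate of approach to it from the high temperature side. The disorder needs four moments and no symmetry. We then show that the conjectured super-critical CLT holds exactly when the disorder satisfies a tail condition with an explicit exponent between $3$ and $4$.

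\subsection{Definitions}
For $\gs\in\{-1,+1\}^N$, let
\[
H_N(\gs)=\frac{\gb}{\sqrt N}\sum_{i<j}J_{ij}\gs_i\gs_j+h\sum_{i=1}^N\gs_i,
\qquad Z_N=\sum_\gs e^{H_N(\gs)} .
\]
The $J_{ij}$ are i.i.d.\ copies of a random variable $J$ with mean zero and variance one, whose law does not depend on $N$. When they exist, we write $\kappa_3=\E J^3$ and $\kappa_4=\E J^4-3$. The Gibbs average is $\la\cdot\ra$, and the overlap of two replicas is $R_{kl}=N^{-1}\sum_i\gs^k_i\gs^l_i$.

Let $\eta\sim\N(0,1)$. For $h>0$, let $q$ be the solution of
\[
q=\E\tanh^2(h+\gb\sqrt q\,\eta),
\]
which is unique by the Lata{\l}a--Guerra lemma~\cite[Proposition~1.3.8]{Tal1}. For $h=0$ we put $q=0$. The replica symmetric free energy is
\[
\RS(\gb,h)=\E\log\bigl(2\cosh(h+\gb\sqrt q\,\eta)\bigr)+\frac{\gb^2}4(1-q)^2 .
\]

\begin{ass}\label{ass}
We have $\gb=\gb_N\in[\gb_*,1]$ for a constant $\gb_*>0$, and $0\le h=h_N\to0$.
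\end{ass}

\subsection{Related Results}
At zero field the critical point is now well understood. Dey and Kang~\cite{DK} proved a CLT when $N^{1/3}(1-\gb_N^2)$ has a positive or infinite limit. Du and Huang~\cite{DH} proved that at $\gb=1$ the variance is $\frac16\log N+O(1)$ and that a CLT holds. Y.~Chen~\cite{YC} gave another proof of the variance asymptotics. Cheng, Liu, Shao and Xu~\cite{CLSX} treated the window $\gb=1+bN^{-1/3}\sqrt{\log N}$. The CLTs in~\cite{DH,CLSX} come from a comparison with the spherical model, and they extend to disorder with $\E J^3=0$ and $\E J^4<\infty$. For fixed $\gb<1$ and general spin distributions, see~\cite{CHL}.

For Gaussian disorder and fixed $h>0$, Chen, Dey and Panchenko~\cite{CDP} proved a CLT around the mean at every temperature. Lopatto~\cite{Lop} proved replica symmetry up to the de Almeida--Thouless line. Kusuoka and Nakajima extended Lata{\l}a's argument beyond $\gb<1/2$ in~\cite{KN1}, and proved $O(1/N)$ overlap bounds on compact subsets of the open de Almeida--Thouless region in~\cite{KN2}. For Gaussian disorder and fixed $\gb<1$, a bound of this type, uniform in small $h$, is all that the argument of~\cite{DW} needs. We therefore do not regard that special case as the new content here. To our knowledge, no earlier limit theorem for the Ising model covers a field that affects the fluctuations while $(\gb,h)\to(1,0)$. Weak fields in the spherical model are studied by random matrix methods in~\cite{BCLW,LS}.

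\subsection{Main Results}
The location of the threshold can be read from the relation
\[
q\,(1-\gb^2+2q)=h^2(1+O(h)),
\]
which is proved in Lemma~\ref{lem:q}. The field will contribute $\frac12N\gb^2h^2q$ to the variance. This has order $Nh^4$ for fixed $\gb<1$ and order $Nh^3$ at $\gb=1$. Define
\begin{align*}
L_N&=-\log\bigl(1-\gb^2+h+N^{-1/3}\bigr), &
m_N&=N\,\RS(\gb,h)-\tfrac14L_N,\\
V_N&=\tfrac12\bigl(N\gb^2h^2q+L_N-\gb^2\bigr), &
\Delta_N&=\tfrac12\kappa_3\gb^3\sqrt N h^2+\tfrac18\kappa_4\gb^4 .
\end{align*}

\begin{thm}[CLT up to and at the critical temperature]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $\E J^4<\infty$. Then $V_N+\Delta_N$ is positive and of the same order as $V_N$ for large $N$, and
\[
\frac{\log Z_N-m_N+\Delta_N/3}{\sqrt{V_N+\Delta_N}}\Longrightarrow\N(0,1).
\]
\end{thm}

\begin{cor}\label{cor}
Suppose that $\E J^4<\infty$ and $0\le h\to0$.
\begin{enumerate}[\upshape(a)]
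\item \textbf{Critical temperature}: If $\gb=1$, then
\[
\frac{\log Z_N-N\,\RS(1,h)+\frac1{12}\log N}{\sqrt{\frac16\log N+\frac1{2\sqrt2}Nh^3}}\Longrightarrow\N(0,1).
\]
\item \textbf{Super-critical field}: If $\gb\in(0,1)$ is fixed and $Nh^4\to\infty$, then
\[
\frac{\log Z_N-N\,\RS(\gb,h)}{\sqrt{Nh^4}}\Longrightarrow
\N\Bigl(-\frac{\kappa_3\gb^3}6,\ \frac{\gb^2}{2(1-\gb^2)}\Bigr).
\]
\end{enumerate}
\end{cor}

\begin{rem}[Bounded fluctuations]
Let $\gb<1$ be fixed and $Nh^4\to\rho^4\in[0,\infty)$. By~\eqref{eq:RSder} below,
\[
N\,\RS(\gb,h)=N\log(2\cosh h)+\frac{N\gb^2}4-\frac{\gb^2\rho^4}{4(1-\gb^2)}+o(1).
\]
When $\kappa_3=0$, Theorem~\ref{thm:main} then gives the limits in parts \textup{(a)} and \textup{(b)} of~\cite[Theorem~1.3]{DW}. When $\rho>0$, skewness changes both the limiting mean and the limiting variance.
\end{rem}

For Gaussian disorder the result is quantitative. Throughout the paper we put
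\begin{equation}\label{eq:scales}
a=1-\gb^2,\qquad \ell=\Bigl(\frac{\log N}N\Bigr)^{1/3},\qquad \gd=h+\ell,\qquad \bd=h+\ell\log N .
\end{equation}

\begin{thm}[Rate for Gaussian disorder]\label{thm:gauss}
Suppose that Assumption~\ref{ass} holds and $J\sim\N(0,1)$. Let
\[
\vartheta=\Bigl(\frac{\bd}{\max(a,\bd)}\Bigr)^{1/6},\qquad
r_N=\gd+\vartheta\,\frac{\log(2+V_N)}{\sqrt{V_N}} .
\]
Then $r_N\to0$, and for large $N$
\[
d_{\rm TV}\Bigl(\frac{\log Z_N-m_N}{\sqrt{V_N}},\eta\Bigr)
+\Bigl|\frac{\var(\log Z_N)}{V_N}-1\Bigr|\le Cr_N ,
\]
where $C$ depends only on $\gb_*$.
\end{thm}

The last theorem decides the conjecture in~\cite[Remark~1.5]{DW}.

\begin{thm}[Exact tail condition]\label{thm:tail}
Fix $\gb\in(0,1]$. Let $\alpha_c=1/4$ if $\gb<1$ and $\alpha_c=1/3$ if $\gb=1$. Let $h=\rho N^{-\alpha}$ with $\rho>0$ and $0<\alpha<\alpha_c$, and let $J$ be symmetric with variance one. Then
\[
\frac{\log Z_N-N\,\RS(\gb,h)}{\sqrt{V_N}}\Longrightarrow\N(0,1)
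\quad\text{if and only if}\quad
\lim_{x\to\infty}x^{3+\alpha/\alpha_c}\pr(|J|>x)=0 .
\]
\end{thm}

\begin{rem}[Optimality of the moment assumption]
The exponent $3+\alpha/\alpha_c$ tends to $4$ as $\alpha\uparrow\alpha_c$. With the replica symmetric centering, no moment of order less than four is therefore enough for the whole super-critical regime.
\end{rem}

\subsection{A word on the proof}
\subsubsection{Gaussian Disorder Case}
As in~\cite{CDP,DK}, Stein's method and Chatterjee's covariance formula~\cite{Cha} reduce the CLT to estimates on the overlap of two systems with correlated disorder. The usual first order cavity equation degenerates at $\gb=1$, so we expand Talagrand's cavity interpolation~\cite[Section~1.6]{Tal1} to second order. Higher order cavity expansions near $\gb=1$ appear at zero field in~\cite[Section~11.7]{Tal2}. Our main observation is that the new term keeps its sign after centering at $q$:
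\[
\la(R_{12}-q)(R_{13}R_{23}-q^2)\ra
=\la(R_{12}-q)R_{13}(R_{32}-q)\ra+q\la(R_{12}-q)(R_{13}-q)\ra .
\]
Both terms on the right are averages of squares. The second one supplies the coercivity that is lost when $1-\gb^2$ vanishes.

To control the remainder we need $|R_{12}|=O(\gd)$ with high probability. This comes from a fractional moment version of the Guerra--Talagrand bound for two constrained replicas~\cite{Tal06}, from W.-K.~Chen's Gaussian convexity theorem~\cite{WC}, and from a continuity argument in $\gb$. The convexity theorem was applied to the critical zero field model in~\cite{YC}. No random matrix theory is used.

\subsubsection{General Disorder Case}
We use a Lindeberg replacement, as in~\cite{CH,CLSX}. The third and fourth order terms are not negligible here, so we evaluate them. A spin flip symmetry at the two ends of an edge identifies the third order term. The result is a linear differential equation for the characteristic function.

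\subsection{Organization of the Paper}
Section~\ref{sec:cavity} derives the cavity equations. Section~\ref{sec:apriori} bounds the tails of the overlap, and Section~\ref{sec:second} bounds its second moment. Theorem~\ref{thm:gauss} is proved in Section~\ref{sec:stein}. Theorem~\ref{thm:main}, Corollary~\ref{cor} and Theorem~\ref{thm:tail} are proved in Section~\ref{sec:general}. Section~\ref{sec:open} lists open questions.

\section{Cavity Approach for Gaussian Disorder}\label{sec:cavity}

In Sections~\ref{sec:cavity}--\ref{sec:second} the disorder is standard Gaussian, $\gb\in[0,1]$, $N\ge3$, and $\bd$ is smaller than a suitable universal constant. The constants $C,c>0$, and those implicit in $O(\cdot)$ and $\asymp$, are universal in these sections.

\subsection{Two Correlated Systems}
Fix $t\in[0,1]$ and put
\[
b=1-t\gb^2\in[a,1].
\]
For $u\in[0,q]$, let $\Gamma(u)=\E\tanh Y\tanh Y'$, where $(Y,Y')$ is Gaussian with means $h$, variances $\gb^2q$ and covariance $\gb^2u$.

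\begin{lem}\label{lem:q}
Let $h>0$. Then $q\le Ch$ and $\E\tanh^4Y\le Cq^2$. The equation $q_t=\Gamma(tq_t)$ has a unique solution in $[0,q]$. It satisfies $q_1=q$ and
\[
bq_t\le h^2,\qquad q_t=\frac{h^2}{b+2q}(1+O(h)),\qquad q\asymp\frac{h^2}{a+h}.
\]
\end{lem}

When $h=0$ we put $q_t=0$ and read these fractions as zero.

\begin{proof}
Let $y=\E Y^2=h^2+\gb^2q$. Since $\pr(Y\ge\sqrt y)\ge\pr(\eta\ge1)$, we have $q\ge cy$ and
\[
cy^2\le\E(Y^2-\tanh^2Y)=y-q=h^2-aq\le h^2 .
\]
Hence $q\le y\le Ch$ and $\E\tanh^4Y\le3y^2\le Cq^2$. By Gaussian integration by parts,
\[
\Gamma'(u)=\gb^2\E\sech^2Y\sech^2Y'=\gb^2(1-2q+O(q^2)).
\]
As $\Gamma(0)\ge0$ and $\Gamma(q)=q$, the map $u\mapsto\Gamma(tu)$ is a contraction of $[0,q]$. Moreover,
\[
\E\tanh Y=\int_0^h\E\sech^2(s+\gb\sqrt q\,\eta)\,ds\in[h(1-y),h].
\]
So $\Gamma(0)=h^2(1+O(h))$ and $\Gamma(0)\le h^2$. Writing $q_t=\Gamma(0)+\int_0^{tq_t}\Gamma'$ gives
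\[
q_t\bigl(b+2(1-b)q+O(q^2)\bigr)=h^2(1+O(h)),
\]
and $\Gamma'\le\gb^2$ gives $bq_t\le h^2$. The formula for $q_t$ follows. Its case $t=1$, together with $q\le Ch$, gives the last claim.
\end{proof}

Let $g^{\rm I},g^{\rm II}$ be two disorder arrays such that the pairs $(g^{\rm I}_{ij},g^{\rm II}_{ij})$ are independent and jointly Gaussian with correlation $t$. Each replica has a \emph{type}, I or II. Given the disorder, the replicas are sampled independently from the Gibbs measures of their types. We write $\nu=\E\la\cdot\ra$ and $\|f\|_p=\nu(|f|^p)^{1/p}$. At $t=1$ the two systems coincide. For $k\ne l$ put
\[
(c_{kl},q_{kl})=\begin{cases}(\gb^2,q)&\text{if $k,l$ have the same type},\\(t\gb^2,q_t)&\text{otherwise},\end{cases}
\]
and
\[
\eps_k=\gs^k_N,\qquad Q_{kl}=R_{kl}-q_{kl},\qquad Q^-_{kl}=Q_{kl}-\eps_k\eps_l/N .
\]
Let $\|Q\|_p$ be the larger of the two possible values of $\|Q_{kl}\|_p$, and set
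\[
\cE=h^2\|Q\|_2+\|Q\|_6^3+1/N .
\]

\subsection{Second Order Expansion}
Given a list of replicas, the symbol $\ssum_k$ denotes a weighted sum. The index $k$ runs over the listed replicas with weight $1$. It also runs over one new replica of each type, with weight minus the number of listed replicas of that type. In iterated sums, a new replica joins the list as soon as it is chosen.

\begin{lem}\label{lem:cavity}
Let $2\le n\le4$, and let $f$ be a function of the first $N-1$ coordinates of the listed replicas $\gs^1,\dots,\gs^n$.
\begin{enumerate}[\upshape(a)]
\item We have
\[
\nu\bigl(f(\eps_1\eps_2-q_{12})\bigr)=c_{12}\nu(fQ_{12})
+\ssum_{l\ne1,2}c_{1l}c_{2l}\,\nu\bigl(f(R_{1l}R_{2l}-q_{1l}q_{2l})\bigr)+O(\|f\|_2\cE).
\]
\item If $n=4$, then $|\nu(f\eps_1\eps_2\eps_3\eps_4)|\le C\|f\|_2(h+\|Q\|_2+1/N)$.
\item At $t=1$ we have $(a+h)|\nu(Q_{12})|\le C(\nu(Q_{12}^2)+1/N)$.
\end{enumerate}
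\end{lem}

\begin{proof}
Let $(\xi^{\rm I},\xi^{\rm II})$ be an independent centered Gaussian pair with variances $\gb^2q$ and covariance $t\gb^2q_t$. For $s\in[0,1]$, replace the field acting on the last spin in the system of type $\tau$ by
\[
h+\sqrt s\,\frac{\gb}{\sqrt N}\sum_{i<N}g^\tau_{iN}\gs_i+\sqrt{1-s}\,\xi^\tau .
\]
Call the resulting average $\nu_s$, so that $\nu_1=\nu$. For a function $\phi$ of the listed replicas, Gaussian integration by parts gives
\begin{equation}\label{eq:der}
\frac d{ds}\nu_s(\phi)=\frac12\ssum_k\ \ssum_{l\ne k}c_{kl}\,\nu_s(\phi\,\eps_k\eps_lQ^-_{kl}).
\end{equation}
The terms $l=k$ are absent because they are all equal and the weights in $\ssum_k$ add up to zero. By~\eqref{eq:der} and Gr\"onwall's inequality, $\nu_s(\phi)\le C\nu(\phi)$ for every $\phi\ge0$ that involves a bounded number of replicas. We use this in all remainder estimates.

Under $\nu_0$ the last spins are independent of the other spins, and $\nu_0(\eps_k\eps_l)=q_{kl}$. The $\nu_0$-average of a product of four or more distinct $\eps$'s is at most $\E\tanh^4Y\le Ch^2$ in absolute value. Part (b) follows by integrating~\eqref{eq:der} once.

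For (a), let $\phi=f(\eps_1\eps_2-q_{12})$. Then $\nu_0(\phi)=0$, and Taylor's formula and H\"older's inequality give
\[
\nu(\phi)=\nu_0'(\phi)+\tfrac12\nu_0''(\phi)+O(\|f\|_2\cE).
\]
The number $\nu_0((\eps_1\eps_2-q_{12})\eps_k\eps_l)$ equals, up to $O(h^2)$, the value $1$ for the pair $\{1,2\}$, the value $q_{2l}$ for $\{1,l\}$, the value $q_{1l}$ for $\{2,l\}$, and $0$ for pairs disjoint from $\{1,2\}$. Hence
\[
\nu_0'(\phi)=c_{12}\nu_0(fQ^-_{12})
+\ssum_{l\ne1,2}\nu_0\bigl(f(c_{1l}q_{2l}Q^-_{1l}+c_{2l}q_{1l}Q^-_{2l})\bigr)+O(\|f\|_2\cE).
\]
In the second derivative, $\nu_0((\eps_1\eps_2-q_{12})\eps_k\eps_l\eps_{k'}\eps_{l'})$ is $O(h)$ unless the two pairs are $\{1,j\}$ and $\{2,j\}$ for some $j\ne1,2$. In that case it is $1+O(h^2)$. Each $j$ arises from eight orderings, and each ordering carries one quarter of the weight of $j$. Using $2h|xy|\le h^2|x|+|x|y^2$ for the other terms, we get
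\[
\tfrac12\nu_0''(\phi)=\ssum_{l\ne1,2}c_{1l}c_{2l}\,\nu_0(fQ^-_{1l}Q^-_{2l})+O(\|f\|_2\cE).
\]

We may now replace $\nu_0$ by $\nu$ at a cost $O(\|f\|_2\cE)$. For the quadratic terms this follows from one use of~\eqref{eq:der}. For the linear terms we expand to first order with a second order remainder, and note that every term of $\nu_0'(fQ^-_{kl})$ carries a factor $q_{k'l'}=O(h)$. Replacing $Q^-$ by $Q$ costs $O(\|f\|_2/N)$. Finally, $(1-c_{kl})q_{kl}\le h^2$ by Lemma~\ref{lem:q}, so the factors $c_{1l}$ and $c_{2l}$ in the linear terms can both be replaced by $c_{1l}c_{2l}$. Part (a) follows from
\[
R_{1l}R_{2l}-q_{1l}q_{2l}=Q_{1l}Q_{2l}+q_{2l}Q_{1l}+q_{1l}Q_{2l}.
\]

For (c), take $f=1$ and two replicas of the same type. Symmetry between sites gives $\nu(Q_{12})=\nu(\eps_1\eps_2-q)$. The first order expansion yields
\[
\nu(Q_{12})=\theta\,\nu(Q_{12})+O(\nu(Q_{12}^2)+1/N),\qquad
\theta=\gb^2(1-4q+3\E\tanh^4Y).
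\]
Since $\E\tanh^4Y\le q$, we have $1-\theta\ge a+\gb^2q\ge c(a+h)$.
\end{proof}

\subsection{The Positive Term}
Let replicas $1,3$ have type I and let replica $2$ have type II. Put $A_t=\nu(Q_{12}^2)$. For a single system, that is at $t=1$, put
\[
A=\nu(Q_{12}^2),\qquad B=\nu(Q_{12}Q_{13}).
\]
Write $\la\cdot\ra_l$ for the Gibbs average over replica $l$ alone. Then $B=\nu(\la Q_{12}\ra_2^2)$, so $0\le B\le A$. If $k,l$ have the same type and $\phi$ does not involve replica $l$, then averaging over that replica first gives
\begin{equation}\label{eq:leaf}
|\nu(\phi\,Q_{kl})|\le\|\phi\|_2\sqrt B .
\end{equation}

\begin{lem}\label{lem:sign}
For every $t\in[0,1]$,
\begin{equation}\label{eq:basic}
bA_t+2t\gb^4q_t\,\nu(Q_{12}Q_{13})\le C\bigl(1/N+\sqrt{A_t}\,\cE\bigr).
\end{equation}
At $t=1$ the left side is $aA+2\gb^4qB$.
\end{lem}

\begin{proof}
By symmetry between sites, $A_t=\nu((\eps_1\eps_2-q_t)Q^-_{12})+O(1/N)$. Apply Lemma~\ref{lem:cavity}(a) with $n=2$ and $f=Q^-_{12}$. The two new replicas contribute equally, by symmetry between the types. Thus
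\[
bA_t+2t\gb^4\nu\bigl(Q_{12}(R_{13}R_{32}-qq_t)\bigr)=O\bigl(1/N+\sqrt{A_t}\,\cE\bigr).
\]
Now $R_{13}R_{32}-qq_t=R_{13}Q_{32}+q_tQ_{13}$, and
\[
\nu(Q_{12}R_{13}Q_{32})=\frac1N\sum_{i=1}^N\nu\bigl(\la\gs^1_iQ_{12}\ra_1^2\bigr)\ge0.\qedhere
\]
\end{proof}

\section{Tail Control of the Overlap}\label{sec:apriori}

Define
\[
D=N\log(2\cosh h)+N\gb^2/4-\E\log Z_N .
\]
It vanishes at $\gb=0$, and Gaussian integration by parts gives
\begin{equation}\label{eq:Dder}
\frac{\partial D}{\partial(\gb^2)}=\frac N4\nu(R_{12}^2),
\end{equation}
where both replicas belong to the same system.

\begin{thm}\label{thm:apriori}
We have $0\le D\le CN\gd^3$. For every $t$ and any two distinct replicas,
\[
\nu(|R_{kl}|\ge C\gd)\le N^{-10}.
\]
\end{thm}

Let $g_0$ be an independent standard Gaussian variable and put
\[
W=Z_N\,e^{\gb g_0/\sqrt2}\,(2\cosh h)^{-N}e^{-N\gb^2/4}.
\]
The process $K(\gs)=\gb N^{-1/2}\sum_{i<j}g_{ij}\gs_i\gs_j+\gb g_0/\sqrt2$ has covariance $N\gb^2R^2/2$. Hence $\E W=1$ and $\E\log W=-D$. We use two known inequalities.

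\begin{lem}[Kahane~\cite{Kah}]\label{lem:kahane}
Let $\cX,\cX'$ be centered Gaussian vectors with $\E\cX_i\cX_j\ge\E\cX'_i\cX'_j$ for all $i,j$, and let $p_i\ge0$. Then
\[
\E\Bigl(\sum_ip_ie^{\cX_i-\var(\cX_i)/2}\Bigr)^{1/2}\le\E\Bigl(\sum_ip_ie^{\cX'_i-\var(\cX'_i)/2}\Bigr)^{1/2}.
\]
\end{lem}

\begin{lem}[{W.-K.~Chen~\cite[Theorem~1]{WC}}]\label{lem:chen}
Let $F$ be a convex function of a standard Gaussian vector, with $\E e^{\lambda F}<\infty$ for all $\lambda>0$. Then $\lambda\mapsto\lambda^{-1}\log\E e^{\lambda F}$, extended by $\E F$ at $\lambda=0$, is convex on $\mathbb R$.
\end{lem}

Applying Lemma~\ref{lem:chen} to $\log W$ at $\lambda=-1,0,1$ gives
\begin{equation}\label{eq:inverse}
\E W^{-1}\le e^{2D}.
\end{equation}

\subsection{A Fractional Moment Bound}

\begin{lem}\label{lem:frac}
For a single system and $|u|\ge7h$,
\[
\E\bigl[W\la\ind(R_{12}=u)\ra^{1/2}\bigr]\le e^{-N|u|^3/100}.
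\]
\end{lem}

\begin{proof}
We may assume that $u$ is a nonzero value of the overlap. Let $\varsigma$ be its sign and let $w=|u|/2$. On pairs $(\gs^1,\gs^2)$ with overlap $u$, define
\[
\cX=K(\gs^1)+K(\gs^2)+\gb w\sqrt{2N}\,\eta_0,\qquad
\cX'=\gb\sqrt w\sum_{i=1}^N\eta_i(\gs^1_i+\varsigma\gs^2_i),
\]
with independent standard Gaussian variables $\eta_0,\dots,\eta_N$. Between two pairs $(\gs^1,\gs^2)$ and $(\tau^1,\tau^2)$, the covariance of $\cX$ minus that of $\cX'$ is
\[
\frac{N\gb^2}2\sum_{k,l=1}^2\bigl(R(\gs^k,\tau^l)-\varsigma^{k+l}w\bigr)^2\ge0 .
\]
Both variances are constant, and their difference is $N\gb^2((1-w)^2+w^2)$.

Apply Lemma~\ref{lem:kahane} with weights $\exp(h\sum_i(\gs^1_i+\gs^2_i))$. On the side of $\cX'$, insert the factor $1=\exp(Nw(\varsigma R_{12}-2w))$ and then drop the constraint on the overlap. The sum factorizes over sites, and we obtain
\begin{equation}\label{eq:frac}
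\frac1N\log\E\bigl[W\la\ind(R_{12}=u)\ra^{1/2}\bigr]
\le\frac{\gb^2}4\bigl((1-w)^2-1\bigr)-w^2+\log\E\bigl[\sqrt\Xi\,\cosh y\bigr].
\end{equation}
Here $y=\gb\sqrt w\,\eta$ and, with $\hat h=\tanh h$ and $\hat y=\tanh y$,
\[
\Xi=(1+\hat h\hat y)(1+\varsigma\hat h\hat y)\cosh w+(\hat y+\hat h)(\hat y+\varsigma\hat h)\sinh w .
\]

Let $\E^*$ be the expectation tilted by $\cosh y/\E\cosh y$. Then $\E^*\hat y=0$. By Jensen's inequality,
\[
\chi:=\E^*\hat y^2=1-\frac{\E\sech y}{\E\cosh y}\le1-e^{-\gb^2w}\le w-\frac{w^2}3 .
\]
It follows that
\[
\E^*\Xi\le\bigl(1+h^2\chi+(\chi+h^2)w\bigr)\cosh w\le\exp\Bigl(\frac32w^2-\frac13w^3+2h^2w\Bigr).
\]
Since $\E[\sqrt\Xi\cosh y]\le e^{\gb^2w/2}(\E^*\Xi)^{1/2}$, the right side of~\eqref{eq:frac} is at most
\[
-\frac{aw^2}4-\frac{w^3}6+h^2w\le-\frac{|u|^3}{48}+\frac{|u|^3}{98}\le-\frac{|u|^3}{100}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:apriori}}
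First take $t=1$. By the Cauchy--Schwarz inequality, \eqref{eq:inverse} and Lemma~\ref{lem:frac}, for $|u|\ge7h$,
\begin{equation}\label{eq:point}
\nu(R_{12}=u)\le\E\la\ind(R_{12}=u)\ra^{1/4}\le\exp\bigl(D-N|u|^3/200\bigr).
\end{equation}
Fix $N$ and $h$, and define $d=d(\gb)$ by $d^3=\gd^3+D/N$. By~\eqref{eq:Dder}, $d$ is continuous and nondecreasing in $\gb$, and $d(0)=\gd$. Since $Nd^3\ge D+\log N$, summing~\eqref{eq:point} over the $N+1$ values of the overlap gives $\nu(|R_{12}|\ge15d)\le N^{-10}$. Hence $A\le Cd^2$ and $\cE\le Cd^3$. As $B\ge0$, Lemma~\ref{lem:sign} gives $aA\le C(1/N+d^4)$. Therefore
\[
\nu(R_{12}^2)\le2q^2+2A\le\frac{Ch^4}{(a+h)^2}+C\min\Bigl(d^2,\frac{1/N+d^4}a\Bigr).
\]

Insert this bound in~\eqref{eq:Dder} and integrate from $0$ to $\gb^2$. Use the monotonicity of $d$, and split the integral of the minimum at $d^2$. As long as $d\le1/2$, we get
\[
d^3\le\gd^3+Ch^3+C(1/N+d^4)\log(1/d)\le C_1\gd^3+C_1d^4\log(1/d),
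\]
with a universal $C_1\ge1$. Choose $c_1\le1/2$ such that $C_1x\log(1/x)\le1/2$ on $(0,c_1]$. Then $d$ never lies in the interval $((2C_1)^{1/3}\gd,c_1]$, which is nonempty because $\gd$ is small. By continuity, $d\le(2C_1)^{1/3}\gd$ for all $\gb\le1$. This proves $D\le CN\gd^3$.

Now~\eqref{eq:point} and $N\gd^3\ge\log N$ give
\[
\nu\bigl(\cosh(N\gd^2R_{12})\bigr)\le e^{CN\gd^3}
\]
for two replicas of the same type. The kernel $\cosh(N\gd^2R(\gs,\tau))$ is positive semidefinite. Its average over two different Gibbs measures is thus at most the mean of its two averages over equal ones. So the same bound holds for replicas of different types. Markov's inequality completes the proof.\qed

\medskip
We will use Theorem~\ref{thm:apriori} in the following form. If $|\phi|\le C$, then
\begin{equation}\label{eq:trunc}
\|R_{kl}\phi\|_2+\|Q_{kl}\phi\|_2\le C\gd\|\phi\|_2+CN^{-5}.
\end{equation}
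In particular,
\begin{equation}\label{eq:E}
A+A_t\le C\gd^2,\qquad \cE\le C\gd^2\bigl(\sqrt A+\sqrt{A_t}\bigr)+C/N .
\end{equation}

\section{Second Moment Control of the Overlap}\label{sec:second}

\subsection{One System}

\begin{thm}\label{thm:one}
If $h\ge\ell$, then $A\le C/(Nh)$. For all $h$,
\begin{equation}\label{eq:one}
aA+qB\le\frac CN,\qquad \gd^2A\le\frac{C\bd}N,\qquad A\le\frac{C\log N}{N\gd}.
\end{equation}
\end{thm}

\begin{proof}
Lemma~\ref{lem:sign} at $t=1$ and~\eqref{eq:E} give
\begin{equation}\label{eq:AB}
aA+2\gb^4qB\le C(1/N+\gd^2A).
\end{equation}
Suppose that $h\ge\ell$, so that $\gd\le2h$. If $a\ge h$, the term $C\gd^2A$ can be absorbed on the left, and $A\le C/(Nh)$.

If $a<h$, then $q\asymp h$ and $\gb\asymp1$. By symmetry between sites, $B=\nu((\eps_1\eps_2-q)Q^-_{13})+O(1/N)$. Lemma~\ref{lem:cavity}(a), with three replicas of the same type and $f=Q^-_{13}$, gives
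\[
aB=\gb^4qA+\gb^4\nu(Q_{13}R_{13}Q_{23})-3\gb^4\nu\bigl(Q_{13}(qQ_{14}+R_{14}Q_{24})\bigr)+O(1/N+h^2A).
\]
Replica $2$ appears only once in the second term on the right, and replica $3$ appears only once in the third. By~\eqref{eq:leaf} and~\eqref{eq:trunc}, both terms are $O(h\sqrt{AB}+1/N)$. Also $aB\le h\sqrt{AB}$. Thus
\[
hA\le C\bigl(h\sqrt{AB}+1/N+h^2A\bigr),
\]
which implies $hA\le C(hB+1/N)$. By~\eqref{eq:AB}, $hB\le C(1/N+h^2A)$. Absorbing $h^2A$ once more gives $A\le C/(Nh)$.

The last two bounds in~\eqref{eq:one} follow from this when $h\ge\ell$, and from $A\le C\gd^2\le C\ell^2$ when $h<\ell$. The right side of~\eqref{eq:AB} is therefore $O(1/N)$. This gives the first bound, where for $\gb^2\le1/2$ we use $qB\le A\le2aA$.
\end{proof}

\subsection{Two Systems}
Let replicas $1,3$ have type I and replicas $2,4$ have type II. Put
\[
X=\sqrt{Nb}\,Q_{12},\qquad X'=\sqrt{Nb}\,Q_{34}.
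\]
Given the disorder, $X$ and $X'$ are independent and have the same law.

\begin{thm}\label{thm:two}
There is a universal constant $C_0$ such that
\begin{equation}\label{eq:At}
A_t\le C\Bigl(\frac1{Nb}+\frac\gd{Nb^2}\Bigr)\qquad\text{if }b\ge C_0\gd^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:conc}
\E|\la X\ra|+\E|\la X^2\ra-1|\le C(\bd/b)^{1/6}\qquad\text{if }b\ge\bd .
\end{equation}
\end{thm}

\begin{proof}
By~\eqref{eq:E} and~\eqref{eq:one}, $\cE\le C(\gd^2\sqrt{A_t}+\gd/\sqrt N)$. By~\eqref{eq:leaf} and~\eqref{eq:one},
\[
q_t|\nu(Q_{12}Q_{13})|\le q\sqrt{A_tB}\le C\sqrt{A_t\gd/N}.
\]
Lemma~\ref{lem:sign} now gives $bA_t\le C(1/N+\sqrt{A_t\gd/N}+\gd^2A_t)$, and~\eqref{eq:At} follows.

Let $b\ge\bd$ and $\zeta=(\bd/b)^{1/2}$. Then $\nu(X^2)\le C$. We claim that
\begin{equation}\label{eq:steinX}
\bigl|\nu\bigl(X\varphi(X,X')-\partial_x\varphi(X,X')\bigr)\bigr|\le CM\zeta
\end{equation}
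whenever $\varphi$ and its partial derivatives of order at most two are bounded by $M(1+|x|+|y|)$.

Let a superscript $-$ denote evaluation at $\sqrt{Nb}\,(Q^-_{12},Q^-_{34})$, and let $\tau=\sqrt{b/N}$. Taylor's formula gives
\[
\varphi=\varphi^-+\tau\bigl(\eps_1\eps_2(\partial_x\varphi)^-+\eps_3\eps_4(\partial_y\varphi)^-\bigr)+O\bigl(M\tau^2(1+|X|+|X'|)\bigr).
\]
Insert this in the identity $\nu(X\varphi)=\sqrt{Nb}\,\nu((\eps_1\eps_2-q_t)\varphi)$. Using Lemma~\ref{lem:cavity}(b) for the term with four $\eps$'s, we find
\[
\nu(X\varphi)=\sqrt{Nb}\,\nu\bigl((\eps_1\eps_2-q_t)\varphi^-\bigr)+b\,\nu(\partial_x\varphi)+O\bigl(Mb(\gd+\tau)\bigr).
\]
By~\eqref{eq:trunc}, \eqref{eq:one} and~\eqref{eq:At}, for every $l\ne1,2$,
\[
\cE+\|R_{1l}R_{2l}-q_{1l}q_{2l}\|_2\le C\gd\bigl(\sqrt A+\sqrt{A_t}\bigr)+C/N\le C\sqrt{\bd/N}.
\]
So Lemma~\ref{lem:cavity}(a) yields
\[
\sqrt{Nb}\,\nu\bigl((\eps_1\eps_2-q_t)\varphi^-\bigr)=(1-b)\nu(X\varphi^-)+O(Mb\zeta).
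\]
Finally, $\nu(X\varphi^-)=\nu(X\varphi)+O(M\tau)$, while $\tau\le b\zeta$ and $\gd\le\zeta$. Dividing by $b$ proves~\eqref{eq:steinX}.

For $k\ge1$, let $\phi(x)=k\tanh(x/k)$ and $\psi(x)=x\phi(x)-\phi'(x)$. Apply~\eqref{eq:steinX} to the functions $y$, $x$, $\phi(x)$ and $\phi(x)\psi(y)$. This gives
\[
\E\la X\ra^2+|\nu(X^2)-1|+|\nu(\psi(X))|\le C\zeta,\qquad \E\la\psi(X)\ra^2\le Ck^2\zeta .
\]
The function
\[
r(x)=x^2-1-\psi(x)=x(x-\phi(x))-\tanh^2(x/k)
\]
is at least $-x^2/k^2$. Hence $\nu|r(X)|\le\nu(r(X))+2\nu(X^2)/k^2\le C(\zeta+k^{-2})$. It follows that $\E|\la X^2\ra-1|\le C(k\zeta^{1/2}+k^{-2})$. The choice $k=\zeta^{-1/6}$ proves~\eqref{eq:conc}.
\end{proof}

\section{CLT using Stein's Method}\label{sec:stein}

In this section we prove Theorem~\ref{thm:gauss}. Assumption~\ref{ass} holds, $N$ is large, and constants may depend on $\gb_*$. Write $F=\log Z_N$, $V=V_N$ and $a_1=\max(a,\bd)$.

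\subsection{Size of the Variance}
Expanding the logarithm shows that $L_N-\gb^2-\gb^4/2\ge c$. Therefore
\begin{equation}\label{eq:L}
L_N-\gb^2-\gb^4/2\ge c(1+L_N).
\end{equation}
We claim that
\begin{equation}\label{eq:V}
V\ge c\Bigl(1+\frac{Nh^4}{a+h}\Bigr),\qquad
V\ge c\log N\ \text{ if }a\le\bd,\qquad
V\ge cN\gd^3\ \text{ if }a\le\gd .
\end{equation}
The first bound follows from~\eqref{eq:L} and Lemma~\ref{lem:q}. For the second, $L_N\ge c\log N$ if $h\le N^{-1/6}$, and $Nh^4\ge N^{1/3}$ otherwise. The third follows from the first if $h\ge\ell$, and from the second if $h<\ell$.

The difference $L_N-\log(1/a_1)$ is $O(\bd/a)$ if $a\ge\bd$ and $O(\log\log N)$ otherwise. By~\eqref{eq:V},
\begin{equation}\label{eq:La}
L_N=\log(1/a_1)+O\bigl(\vartheta\log(2+V)\bigr).
\end{equation}
If $a\ge\bd^{1/2}$, then $\vartheta\le\bd^{1/12}$. If $a<\bd^{1/2}$, then $V\ge c\log(1/\bd)$. Hence $r_N\to0$.

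\subsection{The Mean}
For $h>0$, the derivative in $q$ of the right side of the fixed point equation is the number $\theta<1$ from the proof of Lemma~\ref{lem:cavity}(c). So $q$ is differentiable in $\gb^2$. The expression defining $\RS$ is stationary in $q$, and we get
\begin{equation}\label{eq:RSder}
\frac{\partial\RS}{\partial(\gb^2)}=\frac q2(1-q)+\frac14(1-q)^2=\frac{1-q^2}4 .
\end{equation}
This also holds for $h=0$. Together with~\eqref{eq:Dder}, it gives
\[
N\,\RS(\gb,h)-\E F=\frac14\int_a^1N\bigl(A+2q\,\nu(Q_{12})\bigr)\,da',
\]
where the integrand refers to a single system at inverse temperature $\sqrt{1-a'}$. By Lemmas~\ref{lem:q} and~\ref{lem:cavity}(c),
\[
Nq|\nu(Q_{12})|\le\frac{Ch^2}{(a'+h)^2}(NA+1).
\]
For $a'\ge\bd$, the case $t=1$ of~\eqref{eq:conc} shows that the integrand is $(1+O((\bd/a')^{1/6}))/a'$. For $a'<\bd$, by~\eqref{eq:one}, its absolute value is at most $C\min(1/a',\log N/\gd)$. The integral of this bound over $[0,\bd]$ is $O(\log\log N)$. Using~\eqref{eq:V} and~\eqref{eq:La}, we conclude that
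\begin{equation}\label{eq:mean}
|\E F-m_N|\le C\vartheta\log(2+V)\le Cr_N\sqrt V .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gauss}}
Let $g$ be the disorder and $g'$ an independent copy. For each $t$, take $g^{\rm I}=g$ and $g^{\rm II}=tg+\sqrt{1-t^2}\,g'$. The Gaussian covariance formula~\cite{Cha,CDP} states that $\cov(F,\psi(F))=\E[\psi'(F)T]$ for $\psi$ with bounded derivative, where
\[
T=\int_0^1\nabla F(g^{\rm I})\cdot\nabla F(g^{\rm II})\,dt=\frac{\gb^2}2\int_0^1\bigl(N\la R_{12}^2\ra-1\bigr)\,dt .
\]
Here replicas $1$ and $2$ have different types. In particular $\var F=\E T$. Stein's bound~\cite{CGS} says that
\[
d_{\rm TV}(S,\eta)\le\sup\bigl\{|\E[S\psi(S)-\psi'(S)]|:\|\psi'\|_\infty\le2\bigr\}.
\]
It gives $d_{\rm TV}((F-\E F)/\sqrt V,\eta)\le2\E|T-V|/V$. In view of~\eqref{eq:mean}, it remains to prove
\begin{equation}\label{eq:goal}
\E|T-V|\le Cr_NV .
\end{equation}

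Change variables from $t$ to $b$. By Lemma~\ref{lem:q},
\[
\int_a^1q_t^2\,db=\frac{\gb^2h^4(1+O(h))}{(a+2q)(1+2q)}=\gb^2h^2q\,(1+O(h)).
\]
With $I_b=N(\la R_{12}^2\ra-q_t^2)$, we therefore have
\[
2(T-V)=\int_a^1I_b\,db-L_N+O(hV).
\]
Note that $I_b=\la X^2\ra/b+2q_t\sqrt{N/b}\,\la X\ra$ and $q_t\le h^2/b$. We split $[a,1]$ into three ranges.

\emph{The range $b\ge a_1$.} By~\eqref{eq:conc} and~\eqref{eq:V},
\[
\int_{a_1}^1\E\Bigl|I_b-\frac1b\Bigr|\,db
\le C\int_{a_1}^1\Bigl(\frac\bd b\Bigr)^{1/6}\Bigl(\frac1b+\frac{\sqrt Nh^2}{b^{3/2}}\Bigr)db\le C\vartheta\sqrt V .
\]

\emph{The range $\max(a,\gd)\le b<\bd$.} It occurs only if $a<\bd$, in which case $\vartheta=1$. Here $\nu(X^2)\le C$ by~\eqref{eq:At}. The integral of $\E|I_b|$ is at most
\[
C\log\log N+C\sqrt{Nh^4/\max(a,\gd)}\le C\sqrt V .
\]

\emph{The range $a\le b<\gd$.} Again $\vartheta=1$. By the Cauchy--Schwarz inequality, $\E|I_b|\le CN\gd\sqrt{A_t}$. This is at most $CN\gd^2$ by~\eqref{eq:E}. For $b\ge C_0\gd^2$ it is at most $C\sqrt{N\gd^3}/b$ by~\eqref{eq:At}. Splitting at $\max(C_0\gd^2,(N\gd)^{-1/2})$ and using~\eqref{eq:V}, we bound the integral by
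\[
CN\gd^4+C\sqrt{N\gd^3}\,\bigl(1+\log(N\gd^3)\bigr)\le C\gd V+C\sqrt V\log(2+V).
\]

These three estimates and~\eqref{eq:La} prove~\eqref{eq:goal}.\qed

\section{Replacement Approach for General Disorder}\label{sec:general}

Assumption~\ref{ass} remains in force, and constants may now depend on the law of $J$. For $s\in[0,1]$, let $\E_s$ denote expectation when the disorder is i.i.d.\ with the mixture law $s\,\mathrm{Law}(J)+(1-s)\N(0,1)$. All error terms below are uniform in $s$.

Let $F^0$ and $\la\cdot\ra^0$ be the log-partition function and the Gibbs average with $J_{12}$ set to zero. Put $\gc=\la\gs_1\gs_2\ra^0$ and $\mu_i=\la\gs_i\ra^0$. Then
\[
F=F^0+\Lambda(\gb J_{12}/\sqrt N),\qquad \Lambda(x)=\log(\cosh x+\gc\sinh x).
\]
Each derivative of $\Lambda$ of order at least one is bounded uniformly in $x$ and $\gc$. Moreover,
\[
\Lambda'(0)=\gc,\qquad\Lambda''(0)=1-\gc^2,\qquad\Lambda'''(0)=-2\gc(1-\gc^2).
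\]
Let $U=\gb J/\sqrt N$ and $G=\gb\eta/\sqrt N$ be independent of the disorder. Differentiating the product measure and using symmetry between edges gives, for Lipschitz $\Phi$,
\begin{equation}\label{eq:replace}
\frac d{ds}\E_s\Phi(F)=\binom N2\E_s\bigl[\Phi(F^0+\Lambda(U))-\Phi(F^0+\Lambda(G))\bigr].
\end{equation}

\subsection{Correlations across a Deleted Edge}

\begin{lem}\label{lem:small}
If $J$ has mean zero and variance one, then $\E_s(\gc^2+\mu_1^2+\mu_2^2)\to0$.
\end{lem}

\begin{proof}
The function $\Lambda$ differs from its second order Taylor polynomial by at most $C\min(x^2,|x|^3)$. So~\eqref{eq:replace} and dominated convergence give $\E_sF-\E_0F=o(N)$, uniformly in $\gb\in[0,1]$. By Theorem~\ref{thm:apriori},
\[
N^{-1}\E_sF=\log2+\gb^2/4+o(1)
\]
uniformly in $\gb\in[0,1]$. The left side is convex in $\gb$. Comparison with left difference quotients shows that its derivative is at least $\gb/2-o(1)$ on $[\gb_*,1]$.

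On the other hand, $|\Lambda'(x)-\gc-(1-\gc^2)x|\le C\min(|x|,x^2)$. The derivative thus equals
\[
\binom N2N^{-3/2}\E_s\bigl[J_{12}\Lambda'(\gb J_{12}/\sqrt N)\bigr]=\frac\gb2(1-\E_s\gc^2)+o(1).
\]
Hence $\E_s\gc^2\to0$. Deleting the edge changes the Gibbs average of a $\pm1$-valued function by at most $|J_{12}|/\sqrt N$. Therefore $\E_s\la R_{12}^2\ra\le1/N+\E_s\la\gs_1\gs_2\ra^2\to0$. It follows that $\E_s\la\gs_i\ra^2=\E_s\la R_{12}\ra\to0$, and so $\E_s\mu_i^2\to0$.
\end{proof}

\begin{lem}\label{lem:odd}
Suppose also that $\E|J|^3<\infty$. Let $z=z_N$ be purely imaginary and bounded. For $j\in\{1,3\}$,
\[
\E_s\bigl[e^{zF^0}\gc^j\bigr]=\ind(j=1)\,h^2\,\E_se^{zF^0}+o(h^2+N^{-1/2}).
\]
\end{lem}

\begin{proof}
Let the fields at sites $1$ and $2$ be variables $h_1,h_2\in[0,h]$. Let $u$ and $u'$ be the vectors of scaled couplings joining these two sites, respectively, to the sites $3,\dots,N$. Put $\Psi=e^{zF^0}\gc^j$. Its partial derivatives of any fixed order in $(u,u',h_1,h_2)$ are bounded, since each is $e^{zF^0}$ times a polynomial in $z$ and Gibbs averages of spin products. Flipping $\gs_1$ shows that $\Psi$ is odd in $u$ when $h_1=0$. In the same way, it is odd in $u'$ when $h_2=0$.

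If $\chi$ is an odd function with third partial derivatives bounded by $M$, then
\begin{equation}\label{eq:oddfact}
|\E_s\chi(u)|=\tfrac12|\E_s\chi(u)-\E_s\chi(-u)|\le CM/\sqrt N .
\end{equation}
Indeed, change the signs of the coordinates one at a time. The first two moments are unchanged, so each step costs at most $CMN^{-3/2}$.

Let $\psi(h_1,h_2)=\E_s\Psi$ and $\partial_i=\partial/\partial h_i$. By~\eqref{eq:oddfact}, both $\partial_2\psi(0,h_2)$ and $\partial_1\psi(h_1,0)$ are $O(N^{-1/2})$. At $h_1=h_2=0$, the third derivatives of $\Psi$ in $u$ are odd in $u'$, so their averages over $u'$ are $O(N^{-1/2})$. A second use of~\eqref{eq:oddfact} gives $\psi(0,0)=O(1/N)$. Thus
\[
\psi(h,h)=\int_0^h\!\!\int_0^h\partial_1\partial_2\psi\,dh_1\,dh_2+O\bigl(1/N+h/\sqrt N\bigr).
\]
We have $\partial_iF^0=\mu_i$, $\partial_2\gc=\mu_1-\gc\mu_2$ and $\partial_1\mu_1=1-\mu_1^2$. Hence
\[
\partial_1\partial_2\Psi=e^{zF^0}\bigl(\ind(j=1)+O(|\gc|+|\mu_1|+|\mu_2|)\bigr).
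\]
As $(h_1,h_2)$ ranges over $[0,h]^2$, the quantities $F^0,\gc,\mu_1,\mu_2$ vary by $O(h)$. Lemma~\ref{lem:small} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
Write $\Delta=\Delta_N$. Direct expansion gives
\[
2(V+\Delta)=\var\Bigl(\gb\sqrt Nh^2J+\frac{\gb^2}2J^2\Bigr)+N\gb^2h^2(q-h^2)+\Bigl(L_N-\gb^2-\frac{\gb^4}2\Bigr).
\]
By Lemma~\ref{lem:q}, $h^2\le(1-\gb_*^2/2)q$ for large $N$. Together with~\eqref{eq:L}, this shows that $V+\Delta\ge cV$. By~\eqref{eq:V}, $|\Delta|\le C(1+\sqrt Nh^2)\le C\sqrt V$. Thus $V+\Delta\asymp V$.

Fix $\lambda\in\mathbb R$ and let $z=\mathrm i\lambda/\sqrt{V+\Delta}$. Then $|z|(1+\sqrt Nh^2)$ is bounded. The function $\Theta(x)=e^{z\Lambda(x)}$ has derivatives of orders one to five bounded by $C|z|$, and
\[
\Theta'''(0)=(3z^2-2z)\gc+(z^3-3z^2+2z)\gc^3,\qquad
\Theta^{(4)}(0)=3z^2-2z+O(|z\gc|).
\]
The remainder in its fourth order Taylor expansion is at most $C|z|\min(x^4,|x|^5)$. Since $\E J^4<\infty$, averaging over $U$ and $G$ gives, uniformly in $\gc$,
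\[
\E_{U,G}[\Theta(U)-\Theta(G)]=\frac{\kappa_3\gb^3}{6N^{3/2}}\Theta'''(0)+\frac{\kappa_4\gb^4}{24N^2}\Theta^{(4)}(0)+o(|z|N^{-2}).
\]

Let $\varphi(s)=\E_se^{zF}$, and note that $\E_se^{zF^0}=\varphi(s)+o(1)$. By~\eqref{eq:replace} and Lemmas~\ref{lem:small} and~\ref{lem:odd},
\[
\varphi'(s)=\Delta\Bigl(\frac{z^2}2-\frac z3\Bigr)\varphi(s)+o(1).
\]
The coefficient is bounded, so $\varphi(1)=e^{\Delta(z^2/2-z/3)}\varphi(0)+o(1)$. Theorem~\ref{thm:gauss} gives $e^{-zm_N}\varphi(0)=e^{z^2V/2}+o(1)$. Therefore
\[
\E_1e^{z(F-m_N+\Delta/3)}=e^{z^2(V+\Delta)/2}+o(1)=e^{-\lambda^2/2}+o(1),
\]
which proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor}(a), we have $q=(1+O(h))h/\sqrt2$ and $L_N=\frac13\log N-\log(1+hN^{1/3})$. Both $\log(1+hN^{1/3})$ and $\Delta$ are $o(\sqrt{\log N+Nh^3})$. For part (b), we have $L_N=O(1)$, $V\sim\gb^2Nh^4/(2(1-\gb^2))$ and $\Delta/\sqrt{Nh^4}\to\kappa_3\gb^3/2$. Both parts now follow from Theorem~\ref{thm:main}.\qed

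\subsection{Proof of Theorem~\ref{thm:tail}}
Let $p=3+\alpha/\alpha_c\in(3,4)$ and $v=\sqrt V$. By Lemma~\ref{lem:q}, $v\asymp N^{2-p/2}$. Since $L_N=o(v)$, Theorem~\ref{thm:gauss} gives the stated CLT for Gaussian disorder. Put
\[
\omega(x)=\min(x^2,x^4),\qquad\Omega=N^2\E\omega(U).
\]
The tail condition is equivalent to $\Omega=o(v)$. One direction follows from $\Omega\ge N^2\pr(|J|>\sqrt N/\gb)$. The other follows by dominated convergence from
\[
N^{p/2}\E\omega(U)=\int_0^\infty\omega'(x)\,N^{p/2}\pr(|J|>x\sqrt N/\gb)\,dx,
\]
because $\int_0^\infty\omega'(x)x^{-p}dx<\infty$.

\emph{Sufficiency.} Take $\Phi(y)=e^{\mathrm i\lambda y/v}$. The even part of $x\mapsto\Phi(F^0+\Lambda(x))$ differs from its second order Taylor polynomial by at most $C\omega(x)/v$. The variables $U$ and $G$ are symmetric and have the same variance. So the right side of~\eqref{eq:replace} is $O((\Omega+1)/v)=o(1)$, and the CLT passes from Gaussian disorder to $J$.

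\emph{Necessity.} Suppose that the tail condition fails. Pass to a subsequence along which $v/\Omega\to\theta_0\in[0,\infty)$. Then $\Omega\to\infty$. For a universal $c_0>0$ and all $x$,
\begin{align*}
\frac{\Lambda(x)+\Lambda(-x)}2-\frac{1-\gc^2}2x^2
&\le\log\cosh x-\frac{x^2}2+\frac{\gc^2}2(x^2-\tanh^2x)\\
&\le(-c_0+\gc^2)\,\omega(x).
\end{align*}
Consequently,
\begin{equation}\label{eq:drift}
\E_{U,G}[\Lambda(U)-\Lambda(G)]\le\bigl((-c_0+\gc^2)\Omega+C\bigr)/N^2 .
\end{equation}

Let $\phi=\tanh$ and $\Phi(y)=\phi((y-m)/\Omega)$, with $m\in\mathbb R$. Write
\[
\Phi(F^0+\Lambda(x))=\Phi(F^0)+\Phi'(F^0)\Lambda(x)+r(x).
\]
Then $|r(x)|\le Cx^2/\Omega^2$ for all $x$, and the first four derivatives of $r$ are $O(\Omega^{-2})$ on $[-1,1]$. The even part of $r$ thus differs from its second order Taylor polynomial by at most $C\omega(x)/\Omega^2$. So $r$ contributes $O(1/\Omega)$ to~\eqref{eq:replace}. By~\eqref{eq:drift}, Lemma~\ref{lem:small} and $\phi'\ge0$,
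\[
\frac{\partial}{\partial s}\E_s\phi\Bigl(\frac{F-m}\Omega\Bigr)\le-\frac{c_0}3\,\E_s\phi'\Bigl(\frac{F-m}\Omega\Bigr)+o(1),
\]
uniformly in $s$ and $m$. Along the path $m(s)=N\,\RS(\gb,h)-c_0s\Omega/3$, the total derivative in $s$ is therefore at most $o(1)$. Hence
\[
\E_1\phi\Bigl(\frac{F-N\,\RS(\gb,h)}\Omega+\frac{c_0}3\Bigr)\le\E_0\phi\Bigl(\frac{F-N\,\RS(\gb,h)}\Omega\Bigr)+o(1).
\]
If the CLT held for $J$, we would obtain $\E\phi(\theta_0\eta+c_0/3)\le\E\phi(\theta_0\eta)$. This is impossible, since $\phi$ is strictly increasing.\qed

\section{Further Questions}\label{sec:open}

\subsection{The low temperature side}
Our results require $\gb_N\le1$. For $\gb_N>1$ the term $aA$ in~\eqref{eq:AB} changes sign, and at zero field a Tracy--Widom component appears when $\gb_N-1$ has order $N^{-1/3}\sqrt{\log N}$~\cite{CLSX}. It would be interesting to determine how strong a field must be to remove this component as $\gb_N\downarrow1$.

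\subsection{Multi-species models}
Dey and Wu also prove a multi-species version of their theorem, which we have not extended. The comparison in Lemma~\ref{lem:frac} uses convexity of the covariance as a function of the overlap. The bipartite model at its critical temperature would therefore need a different tail estimate.

\end{document}
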